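\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal X}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When Is There No Precision-Recall Trade-off?\\
Classification and Rigidity for Generative Models on Finite Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a generative model for a chosen balance of precision and recall presupposes that no available model is best for both. We determine exactly when this holds. For an arbitrary compact class of distributions on a finite space, we give a necessary and sufficient condition for every target to have a model whose whole precision-recall curve is optimal. Such classes are finite unions of polytopes defined by bounds on probabilities of events, and they need not be convex or connected. We then prove that two divergences detect every trade-off. If the full-support models are dense in the class, and if maximum likelihood and reverse KL share a minimizer for every target, then all $f$-divergences do. As a consequence, these two objectives disagree on an open set of targets for every real-analytic full-support model whose $d$ parameters range over a convex body and affect more than $2d$ outcomes. Finally, for classes with small atoms and moderate covering numbers, some target exhibits a trade-off almost as large as the diameter of the class.
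\end{abstract}

\section{Introduction}

A generative model can fail by producing implausible samples, which lowers its precision, or by missing part of the data, which lowers its recall \cite{sajjadi,simon}. Maximum likelihood is usually said to favor recall, and the reverse Kullback-Leibler (KL) divergence to favor precision \cite{minka}. Verine, Negrevergne, Pydi and Chevaleyre \cite{verine23} made this quantitative. They attached a divergence to each point of the precision-recall (PR) curve, expressed the usual $f$-divergences as mixtures of these, and trained models for a point selected by the user.

Their decomposition describes what an objective rewards. It leaves open whether two objectives lead to different models, because that depends on the model class. Sometimes they never do. Among all distributions obtainable from a fixed generator by rejection sampling with a given budget, a single one minimizes every $f$-divergence \cite{verine24}. Among all distributions with at most $k$ atoms, the top-$k$ truncation of the target does the same. Neither class contains all targets, and the second is far from convex, yet neither forces a choice between precision and recall.

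\begin{question}\label{q:which}
Which model classes have no precision-recall trade-off?
\end{question}

The trade-off is commonly illustrated by comparing just two objectives, KL and reverse KL. Each is only an average over the PR curve, so a conflict between other parts of the curve might escape both.

\begin{question}\label{q:two}
Can a class have a trade-off although KL and reverse KL agree on every target?
\end{question}

We answer both questions on finite sample spaces of any size, such as token sequences of bounded length or quantized images. Our contributions are as follows.

\begin{itemize}
\item Theorem~\ref{thm:class} characterizes all compact classes without a trade-off. The best attainable precision must be piecewise affine with slopes in $\{0,1\}^n$, and its pieces may meet in only two ways. In particular, the class must be a finite union of polytopes defined by bounds on probabilities of events.
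\item Theorem~\ref{thm:two} answers Question~\ref{q:two} in the negative for every compact class in which the full-support models are dense. No convexity or smoothness is assumed. Under a support condition, the same holds for any two power divergences, and for a much larger set of pairs when the class is convex.
\item Corollary~\ref{cor:analytic} shows that a real-analytic full-support model on a convex body of parameters can avoid the trade-off only if it has at least one parameter for every two outcomes it affects.
\item Theorem~\ref{thm:size} concerns classes with small atoms and moderate covering numbers. For such a class, any two members are, approximately, the best model for recall and the best model for precision of one and the same target.
\end{itemize}

\section{Related works}

\paragraph{Precision, recall and the choice of divergence:}
PR curves come from \cite{sajjadi,simon}. The representation of $f$-divergences as mixtures of piecewise linear ones is classical \cite{liese}, and \cite{siry,verine23} interpret it through precision and recall. The effect of the objective on a misspecified fit is studied in \cite{minka,theis,lifarnia}. These works compare objectives on given families of models. Here the family is the unknown.

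\paragraph{Simultaneous minimizers:}
The convex case of Question~\ref{q:which} belongs to an established theory, and we do not claim it. Huber and Strassen \cite{huber} proved that sets of distributions defined by submodular capacities contain least favorable elements, and they also gave a converse. On a finite space these sets are the base polytopes of Edmonds \cite{edmonds}, and the simultaneous minimizer is Fujishige's lexicographically optimal base \cite{fujishige}. Schoot Uiterkamp \cite{schoot} characterizes base polytopes among compact convex sets by the existence of least majorized elements. Chan and Ma \cite{chanma} obtain universal minimizers through hockey-stick divergences. Gale's theorem on matroids \cite{gale} is a discrete relative. The converse results in \cite{huber,schoot} concern convex sets and assume optimality for a whole family of objectives. We drop convexity and use only two objectives.

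\paragraph{Sources of the techniques:}
Ohara and Ishi \cite{ohara} showed that submanifolds of the simplex that are autoparallel for both the mixture and the exponential connection correspond to subalgebras of $\R^n$. Lemma~\ref{lem:algebra} finds the same algebraic structure in the normal cones of a nonsmooth set. Lemmas~\ref{lem:thin} and~\ref{lem:baire} are classical arguments of real analysis \cite{saks}, included for completeness. In spirit, Theorem~\ref{thm:two} resembles the fact that one entropy inequality implies all the others for Burgers' equation \cite{dow}.

\section{Background}

\paragraph{Notation:}
Let $\X=\{1,\dots,n\}$ with $n\ge2$. We identify a distribution $P$ with the vector $(p_i)$. The probability simplex is $\Delta$, and $\Delta^\circ$ consists of the distributions with full support. A \emph{target} is an element of $\Delta^\circ$, and a \emph{model class} is a nonempty compact set $\M\subset\Delta$. We write $x(S)=\sum_{i\in S}x_i$ and $\TV(Q,Q')=\frac12\|Q-Q'\|_1$. The Euclidean norm is $|\cdot|$. Products, quotients and scalar functions act on vectors coordinatewise.

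\subsection{Precision-recall curves}

For $\lambda\in(0,\infty)$, the precision and recall of a model $Q$ are
\[
\alpha_\lambda(P\|Q)=\sum_i\min(\lambda p_i,q_i)=1-\sum_i(q_i-\lambda p_i)_+,
\qquad
\beta_\lambda(P\|Q)=\alpha_\lambda(P\|Q)/\lambda .
\]
These pairs form the PR curve. The PR-divergence of \cite{verine23} is $\D_\lambda^{\rm PR}=\min(1,\lambda)-\alpha_\lambda$.

\subsection{$f$-divergences}

A \emph{smooth generator} is a function $f\in C^3(0,\infty)$ with $f''>0$, normalized by $f(1)=f'(1)=0$. Put $g_f(v)=vf(1/v)$, extended to $v=0$ by its possibly infinite limit. Then $g_f''(v)=v^{-3}f''(1/v)$, and Taylor's formula for $g_f$ at $1$ gives the decomposition \cite{liese,verine23}
\begin{equation}\label{eq:mix}
\D_f(P\|Q):=\sum_ip_i\,g_f(q_i/p_i)=\int_0^\infty g_f''(\lambda)\,\D^{\rm PR}_\lambda(P\|Q)\,d\lambda .
\end{equation}
The same formula holds for every convex $f$ with $f(1)=0$, with $g_f''$ a nonnegative measure.

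The \emph{power divergence} of order $a\in\R$ has the generator $f_a$ with $f_a''(u)=u^{a-2}$. Its weight in \eqref{eq:mix} is $\lambda^{-a-1}$. Up to constant factors, the orders $0$, $\frac12$, $1$ and $2$ give reverse KL, squared Hellinger distance, KL and Pearson's $\chi^2$.

\section{Model classes without a trade-off}\label{sec:class}

This section addresses Question~\ref{q:which}.

\subsection{The classification}

\begin{definition}[Trade-off-free class]
A model $Q\in\M$ is \emph{dominant} for a target $P$ if it maximizes $\alpha_\lambda(P\|\cdot)$ over $\M$ for every $\lambda>0$. The class is \emph{trade-off free} if every target has a dominant model.
\end{definition}

By \eqref{eq:mix}, a model is dominant exactly when it minimizes all $f$-divergences at once. We describe a class by the precision it can reach when each $\lambda$ is treated separately.

\begin{definition}[Deficit]
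The \emph{deficit} of $\M$ is the function
\[
\rho(x)=\min_{Q\in\M}\sum_i(q_i-x_i)_+,\qquad x\in[0,\infty)^n .
\]
\end{definition}

The best precision at $\lambda$ is $1-\rho(\lambda P)$. The deficit is Lipschitz, and it determines the class, because $\M=\{Q\in\Delta:\rho(Q)=0\}$.

A \emph{piece} is an affine function $x\mapsto c-x(S)$ with $c\in\R$ and $S\subset\X$. Suppose that two distinct pieces agree at $x\in(0,\infty)^n$. We call $x$ a \emph{convex crease} between them if $\rho$ equals their maximum near $x$, and a \emph{concave crease} if $\rho$ equals their minimum near $x$.

\begin{theorem}[Classification]\label{thm:class}
A model class $\M$ is trade-off free if and only if its deficit satisfies the following three conditions.
\begin{enumerate}
\item[(C1)] There is a finite set of pieces such that $\rho$ equals one of them at each point.
\item[(C2)] At a convex crease between $c-x(S)$ and $c'-x(T)$, either $S\subset T$ or $T\subset S$.
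\item[(C3)] At a concave crease between $c-x(S)$ and $c'-x(T)$, we have $c=c'$.
\end{enumerate}
In that case $\M$ is a finite union of polytopes, each defined within $\Delta$ by inequalities of the form $Q(S)\ge c$.
\end{theorem}

The proof is in Appendix~\ref{app:class}. In a piece that is active around $\lambda P$, the set $S$ is the event on which the dominant model exceeds $\lambda P$, and $c$ is the mass that the model places there. At a convex crease this event grows or shrinks. At a concave crease the same mass moves to another event, which has the same probability under the target.

\subsection{Examples}

\paragraph{Rejection sampling:}
For $\M=\{Q\in\Delta:Q\le KQ_0\}$ with $K\ge1$, the deficit is $\rho(x)=(1-\sum_i\min(x_i,Kq_{0,i}))_+$. All creases are convex and satisfy (C2), in agreement with \cite{verine24}.

\paragraph{Truncation:}
Let $\mathcal F$ be any nonempty family of nonempty events, and let $\M$ consist of the distributions supported in some member of $\mathcal F$. Then $\rho(x)=(1-\max_{S\in\mathcal F}x(S))_+$. Convex creases involve the empty set, and concave creases have $c=c'=1$. Thus every finite simplicial complex occurs as a trade-off-free class.

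\paragraph{Relabeling:}
The permutations of a fixed probability vector form a finite trade-off-free class. By the rearrangement inequality, a permutation ordered like $P$ is dominant.

\paragraph{A polytope with a trade-off:}
Let $n=4$ and $\M=\{Q\in\Delta:q_1+q_2\ge\frac12,\ q_1+q_3\ge\frac12\}$. Near $(0.1,0.1,0.1,1)$ the deficit is $\max(\frac12-x_1-x_2,\frac12-x_1-x_3)$, which violates (C2). The polyhedral description in Theorem~\ref{thm:class} is therefore not sufficient by itself.

\section{Two divergences detect every trade-off}\label{sec:two}

We turn to Question~\ref{q:two}. For one fixed target, agreement between two objectives says little about a third. The situation changes when they agree for all targets.

\begin{theorem}[Rigidity]\label{thm:two}
Let $\M$ be a model class, and let $f,h$ be smooth generators. Assume the support condition
\begin{enumerate}
\item[(S)] either $\M\subset\Delta^\circ$, or $\M\cap\Delta^\circ$ is dense in $\M$ and $f(u)/u\to\infty$ as $u\to\infty$,
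\end{enumerate}
and at least one of the following:
\begin{enumerate}
\item[(A)] $\D_f$ and $\D_h$ are power divergences of different orders;
\item[(B)] $\M$ is convex and $(h''/f'')'(1)\ne0$.
\end{enumerate}
Then $\M$ is trade-off free if and only if $\D_f(P\|\cdot)$ and $\D_h(P\|\cdot)$ have a common minimizer over $\M$ for every target $P$.
\end{theorem}

The generator of KL is superlinear. So, when the full-support models are dense, agreement between maximum likelihood and reverse KL forces agreement among all $f$-divergences, together with the structure in Theorem~\ref{thm:class}. For convex classes, case (B) also covers the pair formed by KL and the Jensen-Shannon divergence.

The proof, given in Appendix~\ref{app:two}, has three stages. First, agreement forces each normal cone of $\M$ to span an algebra of functions. A common minimizer is then a reweighting of the target on the blocks of a partition, with block masses that are stationary to first order. Second, we control the jumps of the minimizer, which can occur when $\M$ is not convex. Outside a set of codimension two, a jump leaves the entire PR curve unchanged. Third, we integrate this information along segments that avoid the exceptional set, and compare the minimizer with an arbitrary competitor.

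\section{Consequences for models of limited capacity}\label{sec:capacity}

Our first consequence applies, for instance, to autoregressive networks with analytic activations, softmax outputs and weights in a box.

\begin{corollary}[Analytic architectures]\label{cor:analytic}
Let $\Theta\subset\R^d$ be compact and convex with nonempty interior, and let $\theta\mapsto Q_\theta\in\Delta^\circ$ be real-analytic on a neighborhood of $\Theta$. Suppose that more than $2d$ coordinates of $Q_\theta$ are nonconstant on $\Theta$. Then, for any two power divergences of different orders, there is a nonempty open set of targets for which they have no common minimizer in $\{Q_\theta:\theta\in\Theta\}$.
\end{corollary}

This statement concerns global minimizers, including those at singular or boundary parameters. It does not say how large the conflict is. A separate and elementary argument does so when the class has small atoms and is not too rich.

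\begin{theorem}[Size of the trade-off]\label{thm:size}
Let $0<\varepsilon\le\frac14$. Suppose that $\max_iq_i\le\zeta$ for all $Q\in\M$, and that $\M$ contains an $\varepsilon^2$-net for the $\ell_1$ distance with $N$ elements, where $\log(4N)<2\varepsilon^4/\zeta$. For any $Q_1,Q_2\in\M$ there is a target $P$ such that, for all $Q\in\M$,
\[
\bigl|\beta_\varepsilon(P\|Q)-1+\TV(Q,Q_1)\bigr|\le7\varepsilon,
\qquad
\bigl|\alpha_{1/\varepsilon}(P\|Q)-1+\TV(Q,Q_2)\bigr|\le7\varepsilon .
\]
\end{theorem}

For this target, $Q_1$ has recall $\beta_\varepsilon\ge1-7\varepsilon$ and $Q_2$ has precision $\alpha_{1/\varepsilon}\ge1-7\varepsilon$. By the triangle inequality, however, every model satisfies
\[
\beta_\varepsilon(P\|Q)+\alpha_{1/\varepsilon}(P\|Q)\le2-\TV(Q_1,Q_2)+14\varepsilon .
\]
For fixed $\varepsilon$, the hypothesis holds in large dimension whenever $\zeta$ decays exponentially with the dimension of the data and $\log N$ grows polynomially. Both results are proved in Appendix~\ref{app:capacity}.

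\section{Conclusion}

On a finite space, a compact class avoids the precision-recall trade-off exactly when its deficit has the piecewise affine structure of Theorem~\ref{thm:class}. When the full-support models are dense, every failure of this structure already shows up as a disagreement between KL and reverse KL on some target. This identifies the classes for which the choice of $\lambda$ proposed in \cite{verine23} can matter.

The results concern exact minimizers of population objectives, and they quantify over targets. They do not measure the trade-off on a given dataset. We have not extended the classification to infinite spaces, and we do not know whether Theorem~\ref{thm:two} holds for KL and Jensen-Shannon on nonconvex classes.

\appendix

\section{Proofs for Section~\ref{sec:class}}\label{app:class}

\subsection{Proof of Theorem~\ref{thm:class}: necessity}

Assume that $\M$ is trade-off free. Call the hyperplanes $\{x(S)=x(T)\}$, $S\ne T$, \emph{walls}. Their complement in $(0,\infty)^n$ is a finite union of open convex cones, which we call \emph{chambers}.

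Let $x$ lie in a chamber and put $P=x/x(\X)$. The function $\lambda\mapsto\alpha_\lambda(P\|Q)=\sum_ip_i\min(\lambda,q_i/p_i)$ determines the law of $q/p$ under $P$. Distinct events have distinct $P$-probabilities, so this law determines $Q$. Hence $P$ has a unique dominant model, which we denote by $Q^x$. Limits of dominant models are dominant and $\M$ is compact, so $x\mapsto Q^x$ is continuous on each chamber.

\paragraph{Condition (C1).}
Let $S=\{i:q^x_i>x_i\}$. Choose $t>1$ so close to $1$ that $q_i^x>tx_i$ on $S$. Off $S$ we have $q_i^x<tx_i$. For $y$ near $x$, these strict inequalities persist when $Q^x$ is replaced by $Q^y$, when $x$ is replaced by $y$, or both. The optimality of $Q^x$ in the definition of $\rho(tx)$ then gives $Q^x(S)\le Q^y(S)$. The optimality of $Q^y$ for $\rho(ty)$ gives the reverse inequality. Writing $c=Q^x(S)$, we obtain
\[
\rho(y)=\sum_i(q_i^y-y_i)_+\ge c-y(S)
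\]
for $y$ near $x$, with equality at $y=x$.

A continuous function that has a local affine support at every point of an open convex set is convex. Indeed, suppose that it exceeds a chord, and consider the first point of the segment where the excess is maximal. The local support of the excess there must have slope zero along the segment. The excess is then constant near that point, a contradiction.

So $\rho$ is convex on the chamber, and each local support is a support on the whole chamber. In particular $c=\min_y(\rho(y)+y(S))$, with the minimum taken over the chamber. Thus $c$ depends only on $S$ and the chamber. This gives (C1) on the chambers, and everywhere by continuity.

\paragraph{Condition (C2).}
Let $\lambda P$ be a convex crease, with $P\in\Delta^\circ$, and let $Q$ be dominant for $P$. For $\mu\ne\lambda$ close to $\lambda$, no ratio $q_i/p_i$ equals $\mu$. The function $y\mapsto\sum_i(q_i-y_i)_+$ is then affine near $\mu P$ and touches $\rho$ from above at $\mu P$. This is impossible at a convex crease. So $\rho$ is affine near $\mu P$, with gradient $-\one_{\{q>\mu p\}}$. The ray through $P$ therefore crosses the crease transversally. The sets $S$ and $T$ are both of the form $\{q>\mu p\}$, so they are nested.

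\paragraph{Condition (C3).}
Near a concave crease, $\rho$ fails to be locally convex at every point of the hyperplane $\{c-x(S)=c'-x(T)\}$. A relatively open part of this hyperplane is thus covered by walls, so the hyperplane is a wall. It contains the origin, which gives $c=c'$. \qed

\subsection{Proof of Theorem~\ref{thm:class}: sufficiency}

Assume (C1)--(C3). Let $\mathcal H$ be the finite set of hyperplanes on which two of the pieces in (C1) agree. In $(0,\infty)^n$, the deficit is locally affine off these hyperplanes. At a point on exactly one of them, it is locally affine or has a crease. The hyperplane of a concave crease contains the origin, by (C3). The hyperplane of a convex crease does not, because distinct nested sets have $x(S)\ne x(T)$ and hence $c\ne c'$.

\paragraph{Step 1: a candidate model.}
Call a target \emph{generic} if its ray lies in no member of $\mathcal H$ and meets no intersection of two members. Generic targets are dense. The ray of a generic $P$ meets only convex creases, finitely many in number. Between them $\nabla\rho(\lambda P)=-\one_{S(\lambda)}$. By convexity and (C2), the sets $S(\lambda)$ decrease with $\lambda$, and they are empty for large $\lambda$. Set
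\[
q_i=p_i\sup\{\lambda:i\in S(\lambda)\},\qquad\sup\emptyset=0 .
\]
Integrating along the ray from $\rho(0)=1$ gives
\begin{equation}\label{eq:candidate}
1-\rho(\lambda P)=\sum_i\min(\lambda p_i,q_i)\qquad\text{for all }\lambda>0 .
\end{equation}
Letting $\lambda\to\infty$ shows that $Q\in\Delta$. It remains to show that $Q\in\M$.

\paragraph{Step 2: a convex potential.}
For $y\in[0,\infty)^n$ define
\[
\Psi(y)=\frac14\int_0^\infty\bigl(1-\rho(\lambda y^2)\bigr)\lambda^{-3/2}\,d\lambda .
\]
Since $0\le1-\rho(x)\le\min(x(\X),1)$, this function is continuous. We claim that it is convex.

We have $\frac14\int_0^\infty\min(\lambda p,q)\lambda^{-3/2}d\lambda=\sqrt{pq}$ for scalars $p,q\ge0$. Let $P$ be generic, and let $c_k-x(S_k)$ be the successive pieces along its ray. On $B_k=S_{k-1}\setminus S_k$ the ratio $q/p$ is constant, and continuity at the crease gives $Q(B_k)=c_{k-1}-c_k$. Therefore
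\[
\Psi(y)=\sum_k\sqrt{c_{k-1}-c_k}\,\Bigl(\sum_{i\in B_k}y_i^2\Bigr)^{1/2}
\]
whenever $y^2$ is a multiple of $P$. There are finitely many such expressions. Each is convex and analytic on $(0,\infty)^n$, and by continuity $\Psi$ equals one of them at every point. Every compact segment in $(0,\infty)^n$ thus splits into finitely many intervals on which $\Psi$ is convex.

Let $\Lambda$ be the set of $y\in(0,\infty)^n$ such that $y^2$ lies on two members of $\mathcal H$ through the origin. It is a finite union of submanifolds of codimension two. Fix $y\in(0,\infty)^n\setminus\Lambda$. For all but finitely many $\lambda$, the function $1-\rho$ is affine near $\lambda y^2$ or is the maximum of two affine functions there. One-sided derivatives may be taken under the integral, because $\rho$ is Lipschitz and $\rho(\lambda y^2)=0$ for large $\lambda$, locally uniformly in $y$. Hence $\Psi'(y;w)+\Psi'(y;-w)\ge0$ for every direction $w$. It follows that $\Psi$ is convex along every segment in $(0,\infty)^n\setminus\Lambda$. Such segments are dense, which proves the claim.

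\paragraph{Step 3: the candidate belongs to the class.}
For generic $P$, differentiation under the integral gives
\[
\partial_i\Psi(\sqrt P)=\frac14\int_0^{q_i/p_i}2\lambda\sqrt{p_i}\,\lambda^{-3/2}\,d\lambda=\sqrt{q_i}.
\]
Also $\Psi(\sqrt P)=\ip{\sqrt P}{\sqrt Q}$ by \eqref{eq:candidate}. Convexity yields
\[
\Psi(\sqrt Q)\ge\Psi(\sqrt P)+\ip{\sqrt Q}{\sqrt Q-\sqrt P}=1=\frac14\int_0^\infty\min(\lambda,1)\lambda^{-3/2}\,d\lambda .
\]
The continuous function $1-\rho(\lambda Q)$ is at most $\min(\lambda,1)$, so the two are equal for all $\lambda$. At $\lambda=1$ we get $\rho(Q)=0$, that is, $Q\in\M$. By \eqref{eq:candidate}, $Q$ is dominant for $P$. Density and compactness provide a dominant model for every target. \qed

\subsection{Proof of Theorem~\ref{thm:class}: the polyhedral description}

Partition $\Delta$ into finitely many convex cells according to the signs, in $\{-,0,+\}$, of the pieces in (C1). Suppose that $\rho(Q)=0$. By continuity, at each point near $Q$ the deficit equals a piece that vanishes at $Q$. Such a piece vanishes on the whole cell of $Q$. So $\M$ is both open and closed in each cell, and is therefore a union of cells. Being closed, it is also the union of their closures. These are defined by inequalities $Q(S)\ge c$ and $Q(\X\setminus S)\ge1-c$. \qed

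\section{Proofs for Section~\ref{sec:two}}\label{app:two}

A dominant model minimizes both divergences by \eqref{eq:mix}, so only one implication needs proof. Throughout this appendix we assume the hypotheses of Theorem~\ref{thm:two}, and that every target has a common minimizer. Let
\[
G=\{(P,Q)\in\Delta^\circ\times\M:\ Q\text{ minimizes both }\D_f(P\|\cdot)\text{ and }\D_h(P\|\cdot)\}.
\]
When $P$ ranges over a compact subset of $\Delta^\circ$, the minimizers of $\D_f$ stay in a compact subset of $\Delta^\circ$. This is immediate if $\M\subset\Delta^\circ$. In the other case of (S), it follows from $g_f(0+)=\infty$ by comparison with one fixed full-support model. Limits of common minimizers are common minimizers. Hence the part of $G$ above a compact set of targets is a compact subset of $\Delta^\circ\times\Delta^\circ$.

\subsection{Normal cones and block structure}

For $Q\in\M\cap\Delta^\circ$, consider the proximal normal cone
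\[
N(Q)=\{u\in\R^n:\ \exists C\ge0\ \ \forall Q'\in\M,\ \ \ip u{Q'-Q}\le C|Q'-Q|^2\}.
\]
It is a convex cone containing the constant vectors. If $Q$ minimizes $\D_f(P\|\cdot)$, then
\begin{equation}\label{eq:normal}
-g_f'(q/p)\in N(Q).
\end{equation}
The required inequality follows from Taylor's formula for $Q'$ near $Q$, and from the boundedness of $\M$ elsewhere. The same holds for $h$.

\begin{lemma}\label{lem:algebra}
For each $Q\in\M\cap\Delta^\circ$ there is a partition $\pi(Q)$ of $\X$ such that the span of $N(Q)$ is the space of vectors that are constant on its blocks.
\end{lemma}

\begin{proof}
Let $v$ be the local inverse of $-g_f'$ with $v(0)=1$. It is $C^2$, and $v'(0)\ne0$. Fix $u\in N(Q)$ with constant $C$. By the implicit function theorem, there is a continuous $c(t)$ with $c(0)=0$ such that $P_t=q/v(tu+c(t))$ is a target for small $t$. The gradient of $\D_f(P_t\|\cdot)$ at $Q$ is $-tu-c(t)$.

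The convex function $\D_f(P_t\|\cdot)$ is strongly convex on a fixed ball around $Q$, uniformly for small $t$. Outside this ball, its excess over the tangent plane at $Q$ grows at least linearly. Since $\Delta$ is bounded, there is $\kappa>0$ such that, for small $t>0$ and all $Q'\in\M$,
\[
\D_f(P_t\|Q')-\D_f(P_t\|Q)\ge-t\ip u{Q'-Q}+\kappa|Q'-Q|^2\ge(\kappa-tC)|Q'-Q|^2 .
\]
So $Q$ is the unique minimizer of $\D_f(P_t\|\cdot)$ for small $t>0$. By assumption it also minimizes $\D_h(P_t\|\cdot)$.

Put $\varphi=-g_h'\circ v$. Then \eqref{eq:normal} gives
\[
N(Q)\ni\varphi(tu+c(t))=\varphi(c(t))+\varphi'(c(t))\,tu+\tfrac12\varphi''(0)\,t^2u^2+o(t^2).
\]
We have $\varphi'(s)=(h''/f'')(1/v(s))$, so $\varphi''(0)\ne0$ under either (A) or (B). Subtract the first two terms, divide by $t^2$, and let $t\to0$. This shows that $u^2$ lies in the span of $N(Q)$. Applying this to $u$, $u'$ and $u+u'$ shows that the span contains $uu'$ for all $u,u'\in N(Q)$. The span is therefore a unital subalgebra of $\R^n$, and every such subalgebra has the stated form.
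\end{proof}

\begin{lemma}\label{lem:charts}
The set $G$ is a countable union of graphs of Lipschitz maps $Q_E:E\to\M\cap\Delta^\circ$, called \emph{charts}, with the following properties. The domain $E\subset\Delta^\circ$ is compact. There are a partition $\pi_E$ and a constant $C_E$ such that, for $P,P'\in E$ and $B\in\pi_E$, the ratio $Q_E(P)/P$ is constant on $B$ and
\begin{equation}\label{eq:flat}
\bigl|Q_E(P)(B)-Q_E(P')(B)\bigr|\le C_E|P-P'|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $(P,Q)\in G$ and $\pi=\pi(Q)$. Since $g_f'$ is injective, \eqref{eq:normal} shows that $q/p$ is constant on the blocks of $\pi$. Choose a rational vector $u$ in the relative interior of $N(Q)$. For every large integer $k$ we have $\min_ip_i\ge1/k$ and
\begin{equation}\label{eq:stratum}
\ip{u\pm\one_B/k}{Q'-Q}\le k|Q'-Q|^2\qquad\text{for all }Q'\in\M,\ B\in\pi .
\end{equation}

Now fix one of the countably many triples $(\pi,u,k)$. Consider all $(P,Q)\in G$ such that $q/p$ is constant on the blocks of $\pi$, $\min_ip_i\ge1/k$, and \eqref{eq:stratum} holds. They form a compact set. For two of its points $(P,Q)$ and $(P',Q')$, add \eqref{eq:stratum} at $Q$ and at $Q'$ with opposite signs. The terms in $u$ cancel, leaving
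\begin{equation}\label{eq:quad}
|Q(B)-Q'(B)|\le k^2|Q-Q'|^2 .
\end{equation}
Since $q_i=p_iQ(B)/P(B)$ for $i\in B$, we obtain
\[
|Q-Q'|\le C_k|P-P'|+\sqrt n\,k^2|Q-Q'|^2 .
\]
Cover the compact set by finitely many compact subsets of diameter at most $1/(2\sqrt n\,k^2)$. On each of them $|Q-Q'|\le2C_k|P-P'|$, so it is a Lipschitz graph. Then \eqref{eq:quad} gives \eqref{eq:flat}.
\end{proof}

A \emph{tangent direction} of a set $Y\subset\Delta^\circ$ at $P\in Y$ is a limit $w$ of $(P_j-P)/|P_j-P|$ with $P_j\in Y\setminus\{P\}$ and $P_j\to P$. It lies in $H=\{w:w(\X)=0\}$. Suppose that $Y\subset E$, and put $r=P/Q_E(P)$ and $e_B=\one_B/P(B)$. By \eqref{eq:flat}, the block masses of the model have derivative zero along such a sequence. On a block $B$ we have $r=P(B)/Q(B)$, and $\D_f(P\|Q)=\sum_BQ(B)f(P(B)/Q(B))$. The derivatives along the sequence are therefore
\begin{equation}\label{eq:deriv}
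\partial_w\log r_i=\ip{e_B}w\quad(i\in B\in\pi_E),
\qquad
\partial_w\D_f(P\|Q_E(P))=\ip{f'(r)}w,
\end{equation}
and likewise for $h$.

\subsection{Jumps preserve the PR curve}

Call a set \emph{thin} if it is a countable union of Lipschitz images of subsets of $\R^{n-3}$. For $n=2$, thin means empty.

\begin{lemma}\label{lem:thin}
Let $Y\subset\Delta^\circ$. Suppose that at each $P\in Y$ there are two linearly independent vectors orthogonal to $P$ and to all tangent directions of $Y$ at $P$. Then $Y$ is thin.
\end{lemma}

\begin{proof}
For $n=2$ the hypothesis forces $Y=\emptyset$. Let $n\ge3$. Since $\R^n=H\oplus\R P$, the two vectors define independent linear forms on $H$. So the tangent directions at $P$ lie in a subspace of dimension $n-3$. Choose a rational linear map $\Pi:\R^n\to\R^{n-3}$ that is injective on this subspace. By compactness of the unit sphere, there is an integer $k$ such that $|P'-P|\le k|\Pi(P'-P)|$ for all $P'\in Y$ within distance $1/k$ of $P$. Group the points of $Y$ according to $(\Pi,k)$, and cut each group into finitely many sets of diameter less than $1/k$. On each of these sets, $\Pi$ has a Lipschitz inverse.
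\end{proof}

\begin{lemma}\label{lem:binary}
Let $P,Q,Q'\in\Delta^\circ$. Suppose that $Q$ and $Q'$ agree outside a disjoint union $J=A\cup A'$, and that both $q/p$ and $q'/p$ are constant on $A$ and on $A'$. If $\D_{f_a}(P\|Q)=\D_{f_a}(P\|Q')$ and $\D_{f_b}(P\|Q)=\D_{f_b}(P\|Q')$ with $a\ne b$, then $Q$ and $Q'$ have the same PR curve.
\end{lemma}

\begin{proof}
Put $m(\lambda)=(Q(J)-\lambda P(J))_+$, and note that $Q'(J)=Q(J)$. We have
\[
\sum_{i\in J}(q_i-\lambda p_i)_+=\max(m(\lambda),\ell(\lambda)),\qquad\ell(\lambda)=Q(A_1)-\lambda P(A_1),
\]
where $A_1\in\{A,A'\}$ is a set with the larger ratio $q/p$. The same formula holds for $Q'$, with another affine function $\tilde\ell$. Thus
\[
\delta(\lambda):=\D^{\rm PR}_\lambda(P\|Q)-\D^{\rm PR}_\lambda(P\|Q')=\max(m,\ell)-\max(m,\tilde\ell)
\]
has the sign of the affine function $\ell-\tilde\ell$ wherever it is nonzero. So either $\delta$ has constant sign, or $\delta(\lambda)(\lambda-\lambda_0)$ has constant sign for some $\lambda_0>0$. By \eqref{eq:mix},
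\[
\int_0^\infty\delta(\lambda)\lambda^{-a-1}d\lambda=0,
\qquad
\int_0^\infty\delta(\lambda)\lambda^{-a-1}\bigl(\lambda^{a-b}-\lambda_0^{a-b}\bigr)d\lambda=0
\quad\text{for every }\lambda_0>0 .
\]
In either case one of these integrands has constant sign, and hence $\delta\equiv0$.
\end{proof}

\begin{lemma}\label{lem:jumps}
The set $Z$ of targets that have two common minimizers with different PR curves is thin.
\end{lemma}

\begin{proof}
Under (B), strict convexity makes the minimizer unique, so $Z$ is empty. Assume (A), with $f=f_a$ and $h=f_b$. By Lemma~\ref{lem:charts}, it suffices to fix two charts and consider the $P\in E\cap E'$ for which $Q=Q_E(P)$ and $Q'=Q_{E'}(P)$ have different PR curves. Write
\[
r=p/q,\qquad r'=p/q',\qquad\nu=f_a'(r)-f_a'(r'),\qquad\tilde\nu=f_b'(r)-f_b'(r').
\]
Both $\nu$ and $\tilde\nu$ have support $J=\{i:q_i\ne q_i'\}$. The vector $\nu$ takes both signs, because $Q$ and $Q'$ have the same total mass. Split these targets into finitely many sets $Y$, according to $J$ and according to whether $\nu$ and $\tilde\nu$ are proportional. We verify the hypothesis of Lemma~\ref{lem:thin} for each $Y$.

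Both models are common minimizers, so their divergences are equal throughout $Y$. By \eqref{eq:deriv}, $\nu$ and $\tilde\nu$ are orthogonal to the tangent directions of $Y$. The identity $uf_a'(u)=af_a(u)+u-1$ gives $\ip{f_a'(r)}P=a\D_{f_a}(P\|Q)$. Hence $\nu$, and similarly $\tilde\nu$, is orthogonal to $P$. This settles the sets $Y$ on which they are not proportional.

Now suppose that they are proportional on $Y$. For distinct $s,t>0$, consider the Stolarsky mean
\[
L(s,t)=\left(\frac{\int_s^tz^{b-2}\,dz}{\int_s^tz^{a-2}\,dz}\right)^{1/(b-a)} .
\]
It is smooth and homogeneous of degree one. Both of its partial derivatives are positive, because $L^{b-a}$ is a weighted average of the strictly monotone function $z^{b-a}$ over the interval between $s$ and $t$. Proportionality says that
\begin{equation}\label{eq:mean}
L(r_i,r_i')=L(r_j,r_j')\qquad\text{for all }i,j\in J .
\end{equation}
Let $B_i\in\pi_E$ and $B_i'\in\pi_{E'}$ be the blocks containing $i$. For $i\in J$ put
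\[
\sigma_i=\tau_ie_{B_i}+(1-\tau_i)e_{B_i'},
\qquad
\tau_i=\frac{r_i\,\partial_1L(r_i,r_i')}{L(r_i,r_i')}\in(0,1).
\]
The identities \eqref{eq:mean}, and $r_i=r_i'$ for $i\notin J$, hold throughout $Y$. Differentiate their logarithms using \eqref{eq:deriv}. This shows that the vectors
\begin{equation}\label{eq:vectors}
\sigma_i-\sigma_j\quad(i,j\in J),\qquad e_{B_i}-e_{B_i'}\quad(i\notin J)
\end{equation}
are orthogonal to the tangent directions. They are also orthogonal to $P$, since $\ip{e_B}P=1$. It remains to show that one of them is not a multiple of $\nu$.

Suppose that all of them are multiples of $\nu$ at some $P\in Y$. We show that $J$ is a disjoint union of two sets on each of which the pair $(r,r')$ is constant.

\emph{Case 1: $B_i\ne B_i'$ for some $i\notin J$.} Then $e_{B_i}-e_{B_i'}$ is a nonzero multiple of $\nu$. Its $i$-th coordinate vanishes, so $P(B_i)=P(B_i')$. Therefore $J$ is the union of $A=B_i\setminus B_i'$ and $A'=B_i'\setminus B_i$, and $\nu$ is constant on each of them. On $A$ the ratio $r$ is constant, and on $A'$ the ratio $r'$ is constant. Since $f_a'$ is injective, both ratios are constant on both sets.

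\emph{Case 2: $B_i=B_i'$ for all $i\notin J$.} On such a common block, $r$ and $r'$ are constant and equal, so the block is disjoint from $J$. It follows that $B_i\cup B_i'\subset J$ for $i\in J$. By \eqref{eq:mean} and the strict monotonicity of $L$, extended by $L(s,s)=s$, each of $r$ and $r'$ determines the other on $J$. So $(r,r')$ is constant on $B_i\cup B_i'$, which is the support of $\sigma_i$. Choose $i,j$ with $\nu_i>0>\nu_j$. Then $\sigma_i$ and $\sigma_j$ have disjoint supports, and their difference is a nonzero multiple of $\nu$. Thus $J$ is the union of these two supports.

In both cases Lemma~\ref{lem:binary} shows that $Q$ and $Q'$ have the same PR curve, which contradicts $P\in Y$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}

The domains of the charts may have empty interior, so we need the following lemma to combine the estimates that they provide.

\begin{lemma}\label{lem:baire}
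Let $F:[0,1]\to\R$ be continuous and let $\gamma\in\R$. Suppose that $[0,1]$ is a countable union of closed sets $T_k$, and that
\[
F(t)-F(s)\le\gamma(t-s)+C_k(t-s)^2\qquad\text{for all }s<t\text{ in }T_k .
\]
Then $F(1)-F(0)\le\gamma$.
\end{lemma}

\begin{proof}
Fix $\eta>0$ and put $F_\eta(t)=F(t)-(\gamma+\eta)t$. Let $K$ be the closed set of points that have no neighborhood in $[0,1]$ on which $F_\eta$ is nonincreasing. Suppose that $K\ne\emptyset$. By Baire's theorem, there are an index $k$ and a relatively open interval $I$ with $\emptyset\ne K\cap I\subset T_k$. Shrink $I$ around a point of $K$ so that $C_k$ times its length is less than $\eta$.

Then $F_\eta$ is nonincreasing on $K\cap I$. By continuity it is also nonincreasing on the closure of each component of $I\setminus K$. Given $s<t$ in $I$, pass through the first and last points of $K\cap[s,t]$, if there are any. This gives $F_\eta(t)\le F_\eta(s)$, which contradicts $K\cap I\ne\emptyset$. So $K$ is empty and $F_\eta$ is nonincreasing. Let $\eta\to0$.
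\end{proof}

Let $\widehat Z=\{\lambda P:\lambda>0,\ P\in Z\}$ and $U=(0,\infty)^n\setminus\widehat Z$. For $x=\lambda P\in U$ with $P\in\Delta^\circ$, define
\[
R(x)=\sum_i(q_i-x_i)_+=1-\alpha_\lambda(P\|Q),\qquad(P,Q)\in G .
\]
By the definition of $Z$, this does not depend on the choice of $Q$. Together with the compactness property of $G$, this shows that $R$ is continuous on $U$. We claim that
\begin{equation}\label{eq:lip}
R(x)-R(y)\le\sum_i(y_i-x_i)_+\qquad\text{for all }x,y\in U .
\end{equation}

Suppose first that the segment $x^t=y+t(x-y)$, $0\le t\le1$, lies in $U$. Put $P^t=x^t/x^t(\X)$ and $F(t)=R(x^t)$. The closed sets $T_E=\{t:P^t\in E\}$, one for each chart, cover $[0,1]$. On $T_E$ we have
\[
F(t)=\sum_{B\in\pi_E}\bigl(Q_E(P^t)(B)-x^t(B)\bigr)_+ .
\]
The map $t\mapsto P^t$ is Lipschitz. So, by \eqref{eq:flat}, for $s<t$ in $T_E$,
\[
F(t)-F(s)\le(t-s)\sum_i(y_i-x_i)_++C_E'(t-s)^2 .
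\]
Lemma~\ref{lem:baire} now gives \eqref{eq:lip}.

For a general segment, consider the vectors $z$ for which its translate by $z$ meets $\widehat Z$. They have the form $z=\lambda P-x^t$ with $P\in Z$. By Lemma~\ref{lem:jumps}, they lie in a countable union of Lipschitz images of subsets of $\R^{n-1}$, which is a null set in $\R^n$. Thus there are arbitrarily small translates of the segment inside $U$, and \eqref{eq:lip} follows from the continuity of $R$.

Finally, let $Q'\in\M\cap\Delta^\circ$. For the target $Q'$, the only minimizer is $Q'$ itself. Hence $Q'\in U$ and $R(Q')=0$. Take $(P,Q)\in G$ with $P\notin Z$, and apply \eqref{eq:lip} to $x=\lambda P$ and $y=Q'$. We get
\[
1-\alpha_\lambda(P\|Q)\le\sum_i(q_i'-\lambda p_i)_+=1-\alpha_\lambda(P\|Q')\qquad\text{for all }\lambda>0 .
\]
By (S) and continuity, this extends to all $Q'\in\M$, so $Q$ is dominant for $P$. The targets outside $Z$ are dense, and limits of dominant models are dominant. Therefore $\M$ is trade-off free. \qed

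\section{Proofs for Section~\ref{sec:capacity}}\label{app:capacity}

\subsection{Proof of Corollary~\ref{cor:analytic}}

The class $\M=\{Q_\theta:\theta\in\Theta\}$ is a compact subset of $\Delta^\circ$. The targets with a common minimizer form a closed subset of $\Delta^\circ$, so it suffices to show that some target has none. Suppose otherwise. By Theorems~\ref{thm:two} and~\ref{thm:class}, $\M$ is a finite union of polytopes. One of them, say $K$, has a preimage with nonempty interior in $\R^d$. By analyticity, all of $\M$ lies in the affine hull of $K$. Let $V$ be the direction space of this hull. Since $K$ lies in a Lipschitz image of $\Theta$, we have $\dim V\le d$.

At a point $Q$ in the relative interior of $K$, the normal cone is $N(Q)=V^\perp$. By Lemma~\ref{lem:algebra}, there is a partition $\pi$ with $V=\{w:w(B)=0\text{ for all }B\in\pi\}$. Coordinates in singleton blocks are constant on $\M$. The number of other coordinates is at most $2\sum_B(|B|-1)=2\dim V\le2d$, where $|B|$ is the size of $B$. This contradicts the hypothesis. \qed

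\subsection{Proof of Theorem~\ref{thm:size}}

Form a random set $A$ by including each outcome independently with probability $\varepsilon$. If $0\le m\le Q$ for some $Q\in\M$, then $\sum_im_i^2\le\zeta$. Hoeffding's inequality gives
\[
\Pr\bigl(|m(A)-\varepsilon m(\X)|>\varepsilon^2\bigr)\le2e^{-2\varepsilon^4/\zeta}.
\]
Apply this to the $2N$ vectors $Q$ and $\min(Q,Q_1)$ with $Q$ in the net. By a union bound, some set $A$ makes all these deviations at most $\varepsilon^2$. For this set and every $Q\in\M$,
\[
|Q(A)-\varepsilon|\le2\varepsilon^2,
\qquad
\Bigl|\sum_{i\in A}\min(q_i,q_{1,i})-\varepsilon\bigl(1-\TV(Q,Q_1)\bigr)\Bigr|\le2\varepsilon^2 .
\]
In particular $Q_1(A)>0$. Put $P=(1-\varepsilon)Q_1(\cdot\mid A)+\varepsilon Q_2$. Then
\[
\|\varepsilon P-Q_1\one_A\|_1\le|\varepsilon(1-\varepsilon)-Q_1(A)|+\varepsilon^2\le4\varepsilon^2 .
\]
So $\alpha_\varepsilon(P\|Q)$ is within $6\varepsilon^2$ of $\varepsilon(1-\TV(Q,Q_1))$. Dividing by $\varepsilon$ gives the estimate for recall, with error $6\varepsilon$.

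Next, $P/\varepsilon\ge Q_2$, with equality outside $A$. Hence
\[
0\le\alpha_{1/\varepsilon}(P\|Q)-\bigl(1-\TV(Q,Q_2)\bigr)\le Q(A)\le2\varepsilon .
\]
Mixing $P$ with a sufficiently small multiple of the uniform distribution gives it full support and keeps both errors below $7\varepsilon$, uniformly in $Q$. \qed

\end{document}
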